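\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\rc}{\mathrm{c}}
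\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\e}{\varepsilon}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\RDSC}{\mathcal{R}^{\mathrm{DSC}}_{\mathrm{CRNG}}}
\newcommand{\RMDC}{\mathcal{R}^{\mathrm{MDC}}_{\mathrm{CRNG}}}
\allowdisplaybreaks

\title{Multiterminal Source Coding\\ with Non-Vanishing Error Probability:\\
A General Formula and the Sections\\ Realized by Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper examines Muramatsu's common generalization of distributed source coding, multiple description coding, and source coding with side information at decoders when an error probability $\e$ is tolerated. His multi-letter formula for general sources is extended from $\e=0$ to every $\e$. We then ask how the region can depend on $\e$ for stationary memoryless sources with finite alphabets and additive distortion. Regard the best limiting probability of success $\Pi$ as a function of some of the rates, with all other parameters fixed. It is monotone and upper semicontinuous, and time sharing gives $\Pi(\theta x+(1-\theta)x')\geq\Pi(x)\Pi(x')$. We prove that, when the numbers of terminals and the alphabet sizes are unrestricted, these are the only constraints up to closure. Every such function generated by finitely many rational points is realized exactly, with only three different encoder observations. In particular, the region of a memoryless source can be non-convex, and its optimal rate can jump at any prescribed finite set of rational values of $\e$ in $(0,1)$.
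\end{abstract}

\section{Introduction}

This paper examines how the rate-distortion region of a multiterminal source coding system depends on the tolerated error probability $\e$.

In the system, every encoder observes a source, and several encoders may observe the same one. Every decoder receives some of the codewords together with its own side information. An error occurs when at least one reproduction exceeds its distortion level. The model covers distributed source coding \cite{SW73,B78}, multiple description coding \cite{EC82}, and source coding with side information at decoders \cite{HB85}.

For general sources and $\e=0$, a multi-letter region for distributed source coding was found by Yang and Qiu \cite{YQ06}. Muramatsu \cite[Theorem 1]{M24} characterized the region of the whole model and achieved it with constrained-random number generators. Positive $\e$ is treated for the basic problems in \cite{HAN} and for successive refinement in \cite{MU18}. One-shot inner bounds for the three problems above appear in \cite{YAG13}.

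Dependence on $\e$ is familiar for mixed sources and channels \cite{HAN,HY26}. For stationary memoryless sources one expects the strong converse, which says that the region is the same for all $\e<1$. It has been proved for coding with a helper \cite{AGK76}, for the Wyner--Ziv problem \cite{O18}, and for further classes of networks \cite{GE09,GE11,TW18}. Tyagi and Watanabe \cite{TW18} describe its validity for all stationary memoryless systems as folklore. Kosut and Kliewer \cite{KK17} relate it to edge removal in channel networks.

Our contributions are as follows.
\begin{itemize}
\item For general sources and every $\e$, the region is characterized by the joint information spectrum and is achieved with constrained-random number generators (Theorem \ref{thm:general}). The case $\e=0$ is the theorem of \cite{M24}.
\item For finite-alphabet memoryless sources, prescribe finitely many rational rate vectors, each with a rational probability of success. We construct a system and determine a section of its region exactly, for all $\e$. The section consists of what time sharing produces from the prescribed data, and of nothing else (Theorem \ref{thm:exact}). This is the main result.
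\item We characterize the closure of the set of all sections of finite-alphabet memoryless systems (Theorem \ref{thm:closure}). Apart from monotonicity and semicontinuity, time sharing is the only constraint.
\end{itemize}

Theorem \ref{thm:general} is a multi-letter formula, and its proof combines the code of \cite{M24} with the use of Jensen's inequality in \cite{YAG13}. Theorems \ref{thm:exact} and \ref{thm:closure} concern sections, in which the distortion levels and some of the rates are fixed. Our systems have three different encoder observations, but the number of terminals grows with the prescribed data. We make no claim about the strong converse for two encoders.

The idea behind Theorem \ref{thm:exact} is to force every good code to compute in a product of finite fields. Two encoders hold independent elements $u$ and $v$ of this product, and the code succeeds only if certain equations in $u+v$ are solvable. In a large field this has a probability that neither encoder can raise. The codes use multiplication on algebraic curves, as in Chudnovsky and Chudnovsky \cite{CC88}. The converse uses the polynomial Freiman--Ruzsa theorem \cite{GGMT}, the relation between slice rank and analytic rank \cite{AKZ21,CM22,L24}, and a character sum argument in the style of Chor and Goldreich \cite{CG88}. Its central step, Lemma \ref{lem:fields}, extracts exact fields from approximate multiplication rules.

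Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} defines the regions and states the theorems, and Section \ref{sec:revisited} draws consequences. Section \ref{sec:system} describes the memoryless system. The converses are proved in Section \ref{sec:converse}, and the codes are constructed in Section \ref{sec:code}. Quoted results and lemmas are collected in the Appendix.

\section{Definitions and Notations}
\label{sec:notation}

Logarithms are to base $2$. We write $v_{\mathcal U}\equiv\{v_u\}_{u\in\mathcal U}$ for a family and $\mathcal V_{\mathcal U}$ for a product of sets. The letter $\mu$ denotes the (conditional) distribution of the variables in its argument. A general source is an arbitrary sequence of random variables indexed by the block length $n$.

A system is {\em finite memoryless} if its source, side information, and reproduction alphabets are finite, its source and side information tuples are i.i.d.\ in time, and each distortion measure is the average of a single-letter one.

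Subspaces, linear maps, and dimensions are over $\FF_2$ unless stated otherwise. For $q$ a power of $2$, the space $\FF_q^n$ is a ring under coordinatewise multiplication. For subspaces $V,V'$ of a ring, $VV'$ is the span of all products, and $V^l$ is defined likewise. The coset of $x$ is written $x\bmod V$. The trace from a finite field to $\FF_2$ is written $\Tr$.

\section{Unified Source Coding with Error Probability $\e$}
\label{sec:main}

Let $\I$, $\J$, and $\K$ be the finite index sets of encoders, decoders, and reproductions. Encoder $i$ maps $X_i^n$ to a codeword $M_i$ in a finite set $\M_i$. Decoder $j$ maps $(M_{\I_j},Y_j^n)$ to $Z^n_{\K_j}$, where $\I_j\subset\I$ and the sets $\K_j$ partition $\K$. The $k$-th distortion is $d_k^{(n)}\equiv d_k^{(n)}(X_\I^n,Y_\J^n,Z_k^n)$. We are given a partition $\fS$ of $\I$ such that all encoders in a class $\cS$ observe the same source $X_\cS^n$.

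\subsection{Operational Definition}

\begin{df}
For $\e\in[0,1]$, the region $\ROP(\e)$ consists of the non-negative pairs $(R_\I,D_\K)$ such that, for every $\delta>0$ and all large $n$, some code satisfies
\begin{equation}
\log|\M_i|\leq n[R_i+\delta]\ \text{for all } i,
\qquad
\Pr\bigl(d_k^{(n)}>D_k+\delta\ \text{for some } k\bigr)\leq\e+\delta.
\label{eq:op}
\end{equation}
The {\em success function} is $\Pi(R_\I,D_\K)\equiv\max\{1-\e:(R_\I,D_\K)\in\ROP(\e)\}$. A {\em section} is the function of $\kappa$ rates obtained from $\Pi$ by fixing all other rates and all distortion levels.
\end{df}

The condition is closed in $(R_\I,D_\K,\e)$. Hence the maximum exists and $\Pi$ is upper semicontinuous. By a diagonal argument, it is equivalent to ask for (\ref{eq:op}) with some sequence $\delta=\delta_n\to0$. In particular, $\ROP(0)$ is the operational region of \cite{M24}.

\subsection{Information-Theoretical Definition}

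Consider general sources $W_\I^n$ with finite alphabets for each $n$ and with
\[
\mu(w_\I|x_\I,y_\J)=\prod_{\cS\in\fS}\mu(w_\cS|x_\cS).
\]
Let $Z^n_{\K_j}$ be a function of $(W^n_{\I_j},Y^n_j)$ for each $j$. For numbers $r_i\geq0$, let $\G_n(\delta)$ be the event that
\begin{align}
\frac1n\log\frac1{\mu(W^n_{\cS'}|X^n_\cS)}&\geq\sum_{i\in\cS'}r_i-\delta,
\label{eq:enc}\\
\frac1n\log\frac1{\mu(W^n_{\I'}|W^n_{\I_j\setminus\I'},Y^n_j)}&\leq\sum_{i\in\I'}[r_i+R_i]+\delta,
\label{eq:dec}
\end{align}
and $d_k^{(n)}\leq D_k+\delta$ hold for all $j$, $k$, and all non-empty $\cS'\subset\cS\in\fS$ and $\I'\subset\I_j$.

\begin{df}
The region $\RMDC(\e)$ consists of the non-negative pairs $(R_\I,D_\K)$ for which such sources, functions, and numbers exist with $\liminf_n\Pr(\G_n(\delta))\geq1-\e$ for every $\delta>0$. The region $\RDSC(\e)$ is defined in the same way, with $\fS$ replaced by the partition into singletons.
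\end{df}

For $\e=0$ the condition splits into one condition for each inequality. These are the bounds on spectral entropy rates and distortions that define $\RMDC$ and $\RDSC$ in \cite{M24}.

\subsection{Main Theorems}

\begin{thm}
\label{thm:general}
For general correlated sources and every $\e\in[0,1)$,
\[
\ROP(\e)=\RDSC(\e)=\RMDC(\e).
\]
\end{thm}

For a finite memoryless system, two codes can be used on disjoint parts of a block, and they succeed independently. Thus
\begin{equation}
\Pi(\theta x+[1-\theta]x')\geq\Pi(x)\Pi(x')\quad\text{for all } x,x' \text{ and } \theta\in[0,1].
\label{eq:ts}
\end{equation}
The next two theorems show that this inequality is the only obstruction.

\begin{thm}
\label{thm:exact}
Let $\N$ be a non-empty finite set. For each $\nu\in\N$, let $\bsig_\nu=(\sigma_{\nu,1},\ldots,\sigma_{\nu,\kappa})$ be a non-negative rational vector and let $p_\nu\in(0,1]$ be rational. Then there is a finite memoryless system with $|\fS|=3$ and $\{0,1\}$-valued single-letter distortion measures which has, at distortion levels zero, the section
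\begin{equation}
\Pi(R_1,\ldots,R_\kappa)=\max\Bigl\{\prod_{\nu:\theta_\nu>0}p_\nu\ :\ \sum_{\nu}\theta_\nu\sigma_{\nu,i}\leq R_i\ \text{for } 1\leq i\leq\kappa\Bigr\}.
\label{eq:exact}
\end{equation}
Here $\theta_\N$ ranges over probability vectors, and the maximum of the empty set is $0$.
\end{thm}

We identify an upper semicontinuous function $\Pi:[0,1]^\kappa\to[0,1]$ with its hypograph $\{(x,p):0\leq p\leq\Pi(x)\}$, which is compact.

\begin{thm}
\label{thm:closure}
Fix $\kappa$, and restrict the sections of all finite memoryless systems to $[0,1]^\kappa$. Their closure in the Hausdorff metric consists exactly of the upper semicontinuous functions $[0,1]^\kappa\to[0,1]$ that are non-decreasing in each variable and satisfy (\ref{eq:ts}). Systems with $|\fS|=3$ give the same closure.
\end{thm}

\begin{IEEEproof}[Proof of Theorems \ref{thm:general}--\ref{thm:closure}]
The proof is divided as follows:
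\begin{itemize}
\item the converse parts of Theorems \ref{thm:general} and \ref{thm:exact} are in Sections \ref{sec:conv-general} and \ref{sec:conv-exact};
\item their achievability parts are in Sections \ref{sec:code-general} and \ref{sec:code-exact};
\item Theorem \ref{thm:closure} is deduced from Theorem \ref{thm:exact} in Section \ref{sec:closure}.
\end{itemize}
\end{IEEEproof}

\section{Strong Converse and Time Sharing Revisited}
\label{sec:revisited}

\subsection{Examples}

The strong converse says that $\Pi$ takes only the values $0$ and $1$. The following cases of Theorem \ref{thm:exact} show how far a memoryless system can be from this.

\begin{example}
For $\kappa=1$, (\ref{eq:exact}) becomes $\Pi(R_1)=\max\{p_\nu:\sigma_{\nu,1}\leq R_1\}$. Take rationals $0=\e_0<\e_1<\cdots<\e_N<1$ and $\sigma_0>\cdots>\sigma_N\geq0$, and put $p_\nu\equiv1-\e_\nu$ and $\e_{N+1}\equiv1$. The smallest rate at error probability $\e$ is then exactly $\sigma_\nu$ for $\e_\nu\leq\e<\e_{\nu+1}$. For instance, an encoder can need $1000$ bits per symbol for every $\e<10^{-6}$ and rate zero for $\e\geq10^{-6}$.
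\end{example}

\begin{example}
For $\kappa=2$, give probability $3/4$ to each of $(0,1)$ and $(1,0)$, and probability $1$ to $(1,1)$. The achievable non-negative pairs are those with
\[
\begin{cases}
\min\{R_1,R_2\}\geq1 &\text{if } 0\leq\e<1/4,\\
\max\{R_1,R_2\}\geq1 &\text{if } 1/4\leq\e<7/16,\\
R_1+R_2\geq1 &\text{if } 7/16\leq\e<1.
\end{cases}
\]
In the middle range $\ROP(\e)$ is not convex. Since $\ROP(\e)$ is closed, the non-convexity persists when all fixed rates and distortion levels are increased slightly.
\end{example}

\subsection{Proof of Theorem \ref{thm:closure}}
\label{sec:closure}

The hypograph of a section contains $[0,1]^\kappa\times\{0\}$. It is stable under raising $x$, under lowering $p$, and under passing from $(x,p)$ and $(x',p')$ to $(\theta x+[1-\theta]x',pp')$. These properties survive Hausdorff limits, so every limit belongs to the stated class.

Conversely, let $\Pi$ belong to the class and let $\eta>0$. By monotonicity, rational points are dense in its hypograph. Choose a finite $\eta$-net of such points, and apply Theorem \ref{thm:exact} to those points $(\bsig_\nu,p_\nu)$ with $p_\nu>0$. If there are none, use one vector outside the cube, which gives the zero function. The resulting section is at most $\Pi$, by monotonicity and repeated use of (\ref{eq:ts}). Its hypograph contains the net. Hence the two hypographs are within distance $\eta$.
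\hfill\IEEEQED

\section{Formulation of the Memoryless System}
\label{sec:system}

Fix the data of Theorem \ref{thm:exact}, and write $p_\nu=a_\nu/(b_\nu2^{L_\nu})$ with $b_\nu$ odd. Choose $\rho$ so that $1/\rho\geq145$ is a common denominator of all $\sigma_{\nu,i}$. Choose a power $q$ of $4$ such that
\begin{equation}
b_\nu\mid q-1\ \text{for all }\nu,
\qquad
\frac{\sqrt q-1}3>\frac{\log q}\rho.
\label{eq:q}
\end{equation}

\subsection{Equations}

For $p=a/(b2^L)<1$ with $b$ odd, let $\Phi_b$ be the $b$-th cyclotomic polynomial. Consider the equations
\begin{equation}
\begin{gathered}
c\pi+1=0,\qquad \Phi_b(\zeta)=0,\qquad \prod_{l=1}^a[\gamma+\gamma_l]=0,\qquad c+\gamma\pi_0^b=0,\\
c^{2l+1}+\gamma^{2l+1}+\pi_l^2+\pi_l=0\quad(1\leq l\leq L)
\end{gathered}
\label{eq:pred}
\end{equation}
in the unknowns $\gamma,\zeta,\pi,\pi_0,\ldots,\pi_L$. Given a finite field $K$ of characteristic $2$ and $\gamma_1,\ldots,\gamma_a\in K$, let $\E$ be the set of $c\in K$ for which they are solvable in $K$. Lemma \ref{lem:equi} shows that, in a large field, $\E$ behaves like a random set of density at most $p$.

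We combine these equations into one system over $\FF_2$. Its variables are the {\em inputs} $u,v$, the {\em constants} $\beta_\nu,\gamma_{\nu,1},\ldots,\gamma_{\nu,a_\nu}$ for $\nu\in\N$, and some {\em unknowns}. It contains the equation $\prod_\nu\beta_\nu=0$. For each $\nu$ with $p_\nu<1$, it contains a copy of (\ref{eq:pred}) with $c=u+v$ and with its own unknowns. In this copy each equation $f=0$ is replaced by $f+\beta_\nu\pi_f=0$, with a new unknown $\pi_f$.

Over a field, for given inputs and constants, the system is solvable if and only if some $\beta_\nu$ vanishes and
\begin{equation}
u+v\in\E_\nu\quad\text{whenever } \beta_\nu=0 \text{ and } p_\nu<1,
\label{eq:solvable}
\end{equation}
where $\E_\nu$ is the set $\E$ of the $\nu$-th copy. By adding unknowns for intermediate products, we make every equation of degree at most $2$. Let $\Xi$ be the final set of variables and $\F$ the final set of polynomials.

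\subsection{Sources}

We use {\em labels} $U$, $P_l$, $N_l$ for $1\leq l\leq24$, with {\em weights}
\[
\rho_U\equiv\rho,\qquad \rho_{P_l}\equiv(6l-1)\rho,\qquad \rho_{N_l}\equiv(6l-2)\rho.
\]
For $l<24$, the successors of $P_l$ and $N_l$ are $P_l^+\equiv P_{l+1}$ and $N_l^+\equiv N_{l+1}$. Let $\preceq$ be the partial order generated by $U\preceq P_1$, $N_l\preceq P_l$, and $\lambda\preceq\lambda^+$. In a good code, each label $\lambda$ will turn into a subspace of $\FF_q^n$ of dimension about $n\rho_\lambda$.

For $1\leq i\leq\kappa$, let $\Omega_i$ be the set of triples $\omega=(i,\nu,l)$ with $\nu\in\N$ and $1\leq l\leq\sigma_{\nu,i}/\rho$.

The letters $X_\ra$, $X_\rb$, and $T$ are lists of coordinates, and all coordinates are independent and uniform on $\FF_q$. They are divided into {\em free} and {\em bound} coordinates.
\begin{center}
\begin{tabular}{c|l|l}
& free coordinates (label) & bound coordinates and target relations\\
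\hline
$X_\ra$ & $u,y_\omega$ $(U)$;\ \ $w$ $(P_1)$;\ \ $y'_\omega$ $(N_1)$; & $z''_\lambda=wz'_\lambda$ for $\lambda$ with a successor;\\
& $z_\lambda,z'_\lambda$ $(\lambda)$ for every label $\lambda$; & $y''_\omega=\beta_\nu y_\omega+y'_\omega$ for $\omega=(i,\nu,l)$;\\
& $s$ & $s_\xi=\xi s$ for $\xi=u$ and for every constant $\xi$\\
\hline
$X_\rb$ & $v$ $(U)$;\ \ $s'$ & $s_v=vs'$\\
\hline
$T$ & $t$ $(U)$ & $t_\xi$ for $\xi\in\Xi$;\ \ $t_f$ for $f\in\F$
\end{tabular}
\end{center}
The target relations are not imposed on the sources. They serve only to define the distortion measures.

A labeled coordinate has the weight of its label, and $s,s'$ have weight $\log q$. Let $\Delta_\ra$ and $\Delta_\rb$ be the total weights of the free coordinates of $X_\ra$ and $X_\rb$. The three encoder observations are $X_\ra$, $X_\rb$, and $X_\rc\equiv(X_\ra,X_\rb,T)$.

\subsection{Encoders and Decoders}

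Three {\em main encoders} observe $X_\ra$, $X_\rb$, $X_\rc$ and send $M_\ra$, $M_\rb$, $M_\rc$ at the fixed rates
\[
R_\ra\equiv\log|\X_\ra|-\Delta_\ra,\qquad R_\rb\equiv\log|\X_\rb|-\Delta_\rb,\qquad R_\rc\equiv\log|\T|-\rho.
\]
There are three main decoders. In each case the distortion of a letter is $0$ if the stated condition holds and $1$ otherwise.
\begin{itemize}
\item Decoder $\ra$ receives $M_\ra$. Its letter consists of an offset $o\in\X_\ra$ and a value in $\FF_q$ for each constant. The condition is that $x_\ra+o$ satisfies the target relations with these values.
\item Decoder $\rb$ receives $M_\rb$. Its letter is an offset $o\in\X_\rb$. The condition is that $x_\rb+o$ satisfies the target relation.
\item Decoder $\rc$ receives $M_\ra,M_\rb,M_\rc$ and has side information $(u,v)$. Its letter consists of values $\hat\bxi=\{\hat\xi\}_{\xi\in\Xi}$ in $\FF_q$ and a claimed value for each of
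\begin{equation}
t_\xi+\hat\xi t,\qquad t_f+f(\hat\bxi)t,\qquad s_\xi+\hat\xi s,\qquad s_v+\hat vs'.
\label{eq:claims}
\end{equation}
In the third expression $\xi$ is $u$ or a constant. The condition is that all claims are correct.
\end{itemize}

A {\em test} $[h\,|\,h';R]$ adds one encoder and one decoder. The encoder observes $X_\rc$ and has rate $R$. The decoder receives its codeword and some main codewords, has side information $h'$, and reproduces $h$ under Hamming distortion. Here $h$ and $h'$ are $\FF_2$-linear functions of the letter $X_\rc$, and $h'$ may be absent. The following tests receive $M_\ra$:
\begin{itemize}
\item[(T1)] $[x;\rho_\lambda]$ for every free coordinate $x$ of $X_\ra$ with a label $\lambda$;
\item[(T2)] $[x+z_{\lambda'};\rho_{\lambda'}]$ for every such $x$ and every $\lambda'\succeq\lambda$, except when $x$ is $z_{\lambda'}$;
\item[(T3)] $[z''_\lambda+z_{\lambda^+};\rho_{\lambda^+}]$ for every $\lambda$ with a successor;
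\item[(T4)] $[u\,|\,u+z_{N_{24}};0]$ and $[u\,|\,u^{16}+z_{N_{24}};0]$;
\item[(T5)] $[y_{\Omega_i}\,|\,y''_{\Omega_i};R_i]$ for $1\leq i\leq\kappa$.
\end{itemize}
The tests (T6) receive $M_\ra,M_\rb$, and the tests (T7) receive $M_\ra,M_\rb,M_\rc$:
\begin{itemize}
\item[(T6)] $[v;\rho]$ and $[v+z_U;\rho]$;
\item[(T7)] $[t\,|\,u,v;\rho]$, $[t+z_U\,|\,u,v;\rho]$, $[t_\xi+z_{P_1}\,|\,u,v;\rho_{P_1}]$ for $\xi\in\Xi$, and $[t_f+z_{N_2}\,|\,u,v;\rho_{N_2}]$ for $f\in\F$.
\end{itemize}
All distortion levels are $0$. The variables of the section are the rates $R_1,\ldots,R_\kappa$ in (T5).

\section{Proof of Converse}
\label{sec:converse}

\subsection{Converse Part of Theorem \ref{thm:general}}
\label{sec:conv-general}

Take codes that satisfy (\ref{eq:op}) with $\delta_n\to0$. As in \cite{M24}, let $W_i^n\equiv M_i$ and $r_i\equiv0$, and let $Z_\K^n$ be the outputs of the decoders. The distribution has the required form for both partitions, and (\ref{eq:enc}) is trivial. Inequality (\ref{eq:dec}) fails with probability at most
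\[
|\M_{\I'}|\,2^{-n[\sum_{i\in\I'}R_i+\delta]}\to0.
\]
Hence $\liminf_n\Pr(\G_n(\delta))\geq1-\e$ for every $\delta>0$.
\hfill\IEEEQED

\subsection{Converse Part of Theorem \ref{thm:exact}}
\label{sec:conv-exact}

Suppose that the point given by $(R_1,\ldots,R_\kappa)$ lies in $\ROP(\e)$ with $\e<1$. We must find a vector $\theta_\N$ as in (\ref{eq:exact}) with $1-\e\leq\prod_{\nu:\theta_\nu>0}p_\nu$.

Take codes that satisfy (\ref{eq:op}) with $\delta_n\to0$. Let $\G\subset\X_\rc^n$ be the set on which all distortions are at most $\delta_n$. Choose $\tau=o(n)$ so that $\tau\geq n\delta_n+\sqrt n$ and a Hamming ball of radius $n\delta_n$ in $\X_\rc^n$ has at most $2^\tau$ points. Put $m\equiv\rho n$. Implied constants depend only on the system. For subspaces, $V\lesssim V'$ means $\dim(V+V')/V'=O(\tau)$, and $V\approx V'$ means that this holds in both directions.

Each coordinate is now a vector in $\FF_q^n$. Fixing $M_\ra$ fixes the offsets and the constants produced by decoder $\ra$, and fixing $M_\rb$ fixes the offsets of decoder $\rb$. From now on, the coordinates of $X_\ra^n$ and $X_\rb^n$ are taken after the offsets have been added. This changes each tested function by a fixed vector. The following statements hold on $\G$.
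\begin{itemize}
\item[(F1)] In a test $[h\,|\,h';R]$, the function $h$ takes at most $2^{nR+2\tau}$ values once $h'$ and the main codewords received by the test are fixed.
\item[(F2)] The target relations hold outside $n\delta_n$ positions. So $M_\ra$ and the free coordinates of $X_\ra^n$ determine $X_\ra^n$ up to $2^\tau$ possibilities, and likewise for $X_\rb^n$. The inputs of decoder $\rc$ determine the vectors (\ref{eq:claims}) up to $2^\tau$ possibilities.
\end{itemize}

{\em Step 1: Subspaces.}
Let $\G_\ra$ be the projection of $\G$ to $\X_\ra^n$. Call a subset of $\G_\ra$ {\em large} if $M_\ra$ is constant on it and it has at least $2^{n\Delta_\ra-O(\tau)}$ points. A {\em cell} is a large set on which, for every label $\lambda$, the vector $z_\lambda$ is constant modulo a subspace of dimension $n\rho_\lambda+O(\tau)$.

Every large set $\A$ contains a cell. To see this, treat the labels in turn. Discard the values of $z_\lambda$ that have fewer than $|\A|2^{-n\rho_\lambda-2\tau-1}$ preimages. By (T1), at least half of $\A$ remains. On the remainder, the pair $(z_\lambda,z'_\lambda)$ takes at least $2^{2n\rho_\lambda-O(\tau)}$ values, by (F2) and the bounds (T1) on the other free coordinates. Each of $z_\lambda$, $z'_\lambda$, $z_\lambda+z'_\lambda$ takes at most $2^{n\rho_\lambda+2\tau}$ values, by (T1) and (T2). Fact \ref{fact:pfr} gives a coset of dimension $n\rho_\lambda+O(\tau)$ that contains $2^{n\rho_\lambda-O(\tau)}$ of the remaining values of $z_\lambda$. Their preimages form a large set, and we go on to the next label.

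For each value of $M_\ra$, remove cells from $\G_\ra$ until fewer than $2^{n\Delta_\ra-2\tau}$ points with that value are left. The leftover points have total probability at most $2^{-\tau}$. Similarly, the fibers of encoder $\rb$ with fewer than $2^{n\Delta_\rb-2\tau}$ points have total probability at most $2^{-\tau}$. By averaging, there are a cell $\A$ and a fiber $\B$ of encoder $\rb$ with $|\B|\geq2^{n\Delta_\rb-2\tau}$ and
\begin{equation}
\Pr(\G\,|\,X_\ra^n\in\A,\ X_\rb^n\in\B)\geq1-\e-o(1).
\label{eq:rect}
\end{equation}
We denote the subspaces of this cell by their labels $U,P_l,N_l$. In Steps 2 and 3, $X_\rc^n$ is uniform on $\G\cap(\A\times\B\times\T^n)$.

{\em Step 2: Relations among the subspaces.}
By (\ref{eq:rect}) and (F2), the free coordinates of $X_\ra^n$ and $X_\rb^n$ have joint entropy at least $n[\Delta_\ra+\Delta_\rb]-O(\tau)$. By (T1) and (T6), the entropy of each is at most $n$ times its weight, up to $O(\tau)$. Each therefore has this entropy, up to $O(\tau)$, even given all the others.

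Apply Lemma \ref{lem:flat}(b) to (T2) and (T6). It gives $H(x\bmod\lambda)=O(\tau)$ for every one of these coordinates $x$ with a label $\lambda$. So these coordinates are jointly flat, in the sense of Appendix \ref{sec:flat}, on the product of their subspaces. Lemma \ref{lem:flat}(a) turns (T2) and (T4) into
\begin{gather}
\lambda\lesssim\lambda'\quad\text{whenever }\lambda\preceq\lambda',
\label{eq:order}\\
U\ \text{and}\ \{x^{16}:x\in U\}\ \text{both have dimension } m+O(\tau)\ \text{modulo } N_{24}.
\label{eq:inj}
\end{gather}
Lemma \ref{lem:flat}(b), (T3), and (F2) give $H(wz'_\lambda\bmod\lambda^+)=O(\tau)$. By Lemma \ref{lem:flat}(c), for every $\lambda$ with a successor,
\begin{equation}
\Lambda_1\Lambda_2\subset\Lambda_3\quad\text{for some }\Lambda_1\approx P_1,\ \Lambda_2\approx\lambda,\ \Lambda_3\approx\lambda^+.
\label{eq:prod}
\end{equation}
Finally, (T5), (F2), and Lemma \ref{lem:flat}(a) give
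\begin{align}
nR_i&\geq H(y_{\Omega_i},y'_{\Omega_i})-H(y''_{\Omega_i})-O(\tau)\notag\\
&\geq\sum_\nu\frac{\sigma_{\nu,i}}\rho\bigl[\dim U+\dim N_1-\dim(\beta_\nu U+N_1)\bigr]-O(\tau)\notag\\
&=\sum_\nu\frac{\sigma_{\nu,i}}\rho\dim\{y\in U:\beta_\nu y\in N_1\}-O(\tau).
\label{eq:cost}
\end{align}

{\em Step 3: Approximate solutions.}
Let $\Theta\equiv(u,v,M_\rc)$. It determines $\hat\bxi$, and $H(\Theta)\leq2m+nR_\rc+O(\tau)$. Hence
\[
H(X_\rc^n|\Theta)\geq n[\Delta_\ra+\Delta_\rb-\rho]-O(\tau).
\]
The bracket is the total weight of the free coordinates other than $u,v$, where $t$ is now included. Given $\Theta$, these coordinates determine $X_\rc^n$ up to $2^{O(\tau)}$ possibilities, and $H(t|\Theta)\leq m+O(\tau)$ by (T7). As in Step 2, each of them has entropy $n$ times its weight, up to $O(\tau)$, given $\Theta$ and all the others.

Apply Lemma \ref{lem:flat}(b) to (T7), using (F2). It shows that $t$ is flat on $U$ given $\Theta$, and that $\hat\xi t\bmod P_1$ and $f(\hat\bxi)t\bmod N_2$ have entropy $O(\tau)$ given $\Theta$. Lemma \ref{lem:flat}(a) gives
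\begin{equation}
\EE\dim(\hat\xi U+P_1)/P_1=O(\tau),\qquad \EE\dim(f(\hat\bxi)U+N_2)/N_2=O(\tau).
\label{eq:ranks}
\end{equation}

Let $\xi$ be $u$ or a constant. By (F2), both $s_\xi+\xi s$ and $s_\xi+\hat\xi s$ have entropy $O(\tau)$ given $\Theta$. So does their sum $(\xi+\hat\xi)s$. Since $s$ is flat on $\FF_q^n$ given $\Theta$, the ideal $(\xi+\hat\xi)\FF_q^n$ has expected dimension $O(\tau)$. The same argument applies to $v$, with $s'$ in place of $s$.

Define $\bxi$ to consist of $u$, $v$, the constants of decoder $\ra$, and the unknowns of decoder $\rc$. Each $f(\bxi)+f(\hat\bxi)$ lies in the sum of the ideals just considered. Thus (\ref{eq:ranks}) holds for $\bxi$ too.

Put $\tau'\equiv\sqrt{\tau n}$. By Markov's inequality, the following hold with probability $1-o(1)$:
\begin{itemize}
\item[(S1)] the space $\{x\in U:\xi x\in P_1\text{ for all }\xi\in\Xi,\ f(\bxi)x\in N_2\text{ for all }f\in\F\}$ has codimension at most $\tau'$ in $U$;
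\item[(S2)] each of $u\bmod U$ and $v\bmod U$ takes a value whose probability is at least $2^{-\tau'}$.
\end{itemize}
Let $\cH\subset\A\times\B$ be the projection of this event. By (\ref{eq:rect}),
\begin{equation}
|\cH|\geq[1-\e-o(1)]\,|\A||\B|.
\label{eq:H}
\end{equation}

{\em Step 4: Passage to finite fields.}
By (\ref{eq:order})--(\ref{eq:prod}), Lemma \ref{lem:fields} applies. It gives subspaces $V$ and $N'_l$, fields $K_\alpha$ of degree $m_\alpha$, and maps $\phi=\{\phi_\alpha\}$. The {\em mass} of a set of indices $\alpha$ is the sum of their $m_\alpha$. The total mass is $m+O(\tau)$.

Call $c\in\FF_q^n$ {\em regular at $\alpha$} if some $x\in V$ satisfies $cx\in V$ and $\phi_\alpha(x)\neq0$. In that case put $c(\alpha)\equiv\phi_\alpha(cx)/\phi_\alpha(x)$, and otherwise put $c(\alpha)\equiv0$. For regular $c$, the identity $(cx)x'=(cx')x$ gives
\begin{equation}
\phi_\alpha(cx')=c(\alpha)\phi_\alpha(x')\quad\text{whenever } x',cx'\in V.
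\label{eq:value}
\end{equation}
In particular, the value does not depend on $x$. The identity $(c+c')xx'=(cx)x'+(c'x')x$ gives
\begin{equation}
c(\alpha)+c'(\alpha)=\phi_\alpha(c+c')\quad\text{if } c,c' \text{ are regular at }\alpha\text{ and } c+c'\in V.
\label{eq:add}
\end{equation}

Let $\bxi$ satisfy (S1). Since $V\approx P_1$, $U\lesssim P_1$, and $N'_2\approx N_2$, the space
\[
U(\bxi)\equiv\{x\in U\cap V:\xi x\in V\text{ for all }\xi\in\Xi,\ f(\bxi)x\in N'_2\text{ for all }f\in\F\}
\]
has codimension $O(\tau')$ in $U$. So $\dim\phi(U(\bxi))\geq m-O(\tau')$. Hence, for all $\alpha$ outside a set of mass $O(\tau')$, some $x\in U(\bxi)$ has $\phi_\alpha(x)\neq0$. For such $x$, the element $f(\bxi)x^2$ is a quadratic form in the elements $x$ and $\xi x$ of $V$. It also lies in $N'_3\subset N'_4$, so $\phi_\alpha$ sends it to zero. Therefore
\begin{equation}
\text{outside mass } O(\tau'),\ \text{all variables are regular at }\alpha\text{ and their values solve the system in } K_\alpha.
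\label{eq:local}
\end{equation}

{\em Step 5: The rates.}
The constants are the same on all of $\A$. Say that $\alpha$ has {\em type} $\nu$ if all constants are regular at $\alpha$ and $\nu$ is the first index, in a fixed order, with $\beta_\nu(\alpha)=0$. Fix one $\bxi$ that satisfies (S1). By (\ref{eq:local}), the indices without a type have mass $o(n)$. Pass to a subsequence along which the mass of type $\nu$ is $\theta_\nu m+o(n)$, where $\theta_\N$ is a probability vector.

By (\ref{eq:value}), the map $x\mapsto\phi(\beta_\nu x)$ on $U(\bxi)$ vanishes in all components of type $\nu$. Its kernel therefore has dimension at least $\theta_\nu m-o(n)$. Since $V\cap\ker\phi\lesssim N_1$, we get
\[
\dim\{y\in U:\beta_\nu y\in N_1\}\geq\theta_\nu m-o(n).
\]
Now (\ref{eq:cost}) gives $R_i\geq\sum_\nu\theta_\nu\sigma_{\nu,i}$ for every $i$.

{\em Step 6: The probability.}
Let $\A'$ and $\B'$ be the two projections of $\cH$. In this step, $X_\ra^n$ and $X_\rb^n$ are independent and uniform on $\A'$ and $\B'$. By (\ref{eq:H}), $\Pr(\cH)\geq1-\e-o(1)$, and $\A',\B'$ contain a constant fraction of $\A,\B$. So (F2) and (T1) give $H(u),H(v)\geq m-O(\tau)$.

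We claim that the map $u\mapsto\{u(\alpha)\}_\alpha$ is at most $2^{o(n)}$-to-one on the possible values of $u$. By (S2), these values lie in $2^{O(\tau')}$ cosets of $U\cap V$. Suppose that two of them, $u$ and $u'$, lie in one coset and have the same image. By (\ref{eq:add}) and (\ref{eq:local}), $\phi(u+u')$ is supported on mass $O(\tau')$. Written in bases of the fields, it is a binary vector of length $O(n)$ and weight $o(n)$, so it has $2^{o(n)}$ possible values. The kernel of $\phi$ on $U\cap V$ has dimension $O(\tau)$, and the claim follows. The same holds for $v$. Thus $\{u(\alpha)\}_\alpha$ and $\{v(\alpha)\}_\alpha$ are independent, and each has entropy $m-o(n)$.

If $\alpha$ has a type $\nu$ with $p_\nu<1$, let $\E_\alpha\subset K_\alpha$ be the set $\E_\nu$ for the constants $\gamma_{\nu,l}(\alpha)$. Otherwise let $\E_\alpha\equiv K_\alpha$. Let $S_\alpha$ be the event $u(\alpha)+v(\alpha)\in\E_\alpha$. Order the indices, and put
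\[
e_\alpha\equiv2m_\alpha-H\bigl(u(\alpha),v(\alpha)\,\big|\,\{u(\alpha'),v(\alpha')\}_{\alpha'<\alpha}\bigr),
\qquad
e'_\alpha\equiv\Pr(\cH\setminus S_\alpha).
\]
These numbers are non-negative. The chain rule gives $\sum_\alpha e_\alpha=o(n)$, while (\ref{eq:solvable}) and (\ref{eq:local}) give $\sum_\alpha m_\alpha e'_\alpha=o(n)$. So there is $\eta=o(1)$ such that the indices with $e_\alpha\leq\eta^2m_\alpha$ and $e'_\alpha\leq\eta$ have mass $m-o(n)$. Call these indices {\em good}.

Let $\alpha$ be good and of a type $\nu$ with $p_\nu<1$. Given the earlier values, $u(\alpha)$ and $v(\alpha)$ are independent. With probability at least $1-\eta$, both conditional distributions have entropy at least $(1-\eta)m_\alpha$. In that case, Lemma \ref{lem:equi} bounds the conditional probability of $S_\alpha$ by
\[
\bar p_\alpha\equiv
\begin{cases}
p_\nu+o(1)&\text{if } m_\alpha\to\infty,\\
1-2^{-m_\alpha}+o(1)&\text{if } m_\alpha\text{ stays bounded.}
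\end{cases}
\]
For any fixed number of distinct such indices, successive conditioning gives
\begin{equation}
1-\e-o(1)\leq\Pr(\cH)\leq\Pr\Bigl(\bigcap_\alpha S_\alpha\Bigr)+o(1)\leq\prod_\alpha\bar p_\alpha+o(1).
\label{eq:final}
\end{equation}

Consider $\nu$ with $\theta_\nu>0$ and $p_\nu<1$. The good indices of type $\nu$ have mass $\theta_\nu m-o(n)$. If their degrees were bounded along a subsequence, we could put arbitrarily many of them into (\ref{eq:final}), which would contradict $\e<1$. So their largest degree tends to infinity. Taking one good index of largest degree for each such $\nu$, we obtain $1-\e\leq\prod_{\nu:\theta_\nu>0}p_\nu$ from (\ref{eq:final}).
\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

\subsection{Achievability Part of Theorem \ref{thm:general}}
\label{sec:code-general}

It suffices to treat $\RMDC(\e)$, because the argument also applies to the partition into singletons. Fix $\delta>0$, and take sets of sizes
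\[
|\C_i|\equiv\max\{1,\lfloor2^{n[r_i-2\delta]}\rfloor\},\qquad|\M_i|\equiv\lceil2^{n[R_i+4\delta]+1}\rceil.
\]
Fix $c_i\in\C_i$. Let $F_i$ and $G_i$ be independent uniformly random functions from the alphabet of $W_i^n$ to $\C_i$ and $\M_i$.

We use the constrained-random number generators of \cite{M24}. The encoders in $\cS$ draw one common $w_\cS$ from $\mu(\cdot|x_\cS)$, conditioned on $F_i(w_i)=c_i$ for all $i\in\cS$. They send $G_i(w_i)$. Decoder $j$ draws $\hat w_{\I_j}$ from $\mu(\cdot|y_j)$, conditioned on the values of $F_i$ and $G_i$ for $i\in\I_j$. It then applies the functions that define $Z^n_{\K_j}$. Let $\Sigma_\cS$ and $\Sigma_j$ be the probabilities of the two conditioning events. If one of them is zero, the output is arbitrary.

Fix $(x_\I,y_\J,w_\I)$ in $\G_n(\delta)$. Condition on $F_i(w_i)=c_i$ for all $i$, which has probability $1/|\C_\I|$. We group competing sequences by the set $\cS'$ on which they agree with $w_\cS$, or by the set $\I'$ on which they differ from $w_{\I_j}$. This gives
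\begin{align*}
|\C_\cS|\,\EE\Sigma_\cS&\leq1+\sum_{\cS'\subset\cS:\,|\C_{\cS'}|>1}|\C_{\cS'}|\,\mu(w_{\cS'}|x_\cS),\\
\frac{\EE\Sigma_j}{\mu(w_{\I_j}|y_j)}&\leq1+\sum_{\emptyset\neq\I'\subset\I_j}\frac1{|\C_{\I'}||\M_{\I'}|\,\mu(w_{\I'}|w_{\I_j\setminus\I'},y_j)}.
\end{align*}
By (\ref{eq:enc}) and (\ref{eq:dec}), each term in the sums is at most $2^{-n\delta}$.

A product of reciprocals of positive numbers is jointly convex. As in \cite{YAG13}, Jensen's inequality bounds from below the average probability that all terminals draw the corresponding parts of $w_\I$ by
\[
\prod_{\cS\in\fS}\frac{\mu(w_\cS|x_\cS)}{|\C_\cS|\,\EE\Sigma_\cS}\prod_{j\in\J}\frac{\mu(w_{\I_j}|y_j)}{\EE\Sigma_j}
\geq[1-O(2^{-n\delta})]\,\mu(w_\I|x_\I).
\]
Averaging over $\G_n(\delta)$, all distortions are at most $D_k+\delta$ with probability at least $[1-o(1)]\Pr(\G_n(\delta))$. Some fixed choice of the functions and of the random seeds does at least as well. Since $\delta$ is arbitrary, the pair lies in $\ROP(\e)$.
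\hfill\IEEEQED

\subsection{Achievability Part of Theorem \ref{thm:exact}}
\label{sec:code-exact}

Let $\theta_\N$ be as in (\ref{eq:exact}), let $n$ be large, and put $g\equiv\lfloor\rho n/\log q\rfloor$. By Fact \ref{fact:curves} and (\ref{eq:q}), there is a curve of genus $g$ over $\FF_q$ with $n+1$ rational places. Call one of them $O$. For each $\nu$ with $\theta_\nu>0$, choose a place $Q_\nu$ of degree $\lfloor\theta_\nu g\rfloor$ with residue field $K_\nu$. By Fact \ref{fact:curves}, these places can be taken distinct. Put $Q\equiv\sum_\nu Q_\nu$, $K\equiv\prod_\nu K_\nu$, and $G\equiv3gO$.

By the Riemann--Roch theorem, the space $\cL(G')$ of a divisor $G'$ of degree at least $2g-1$ has $\FF_q$-dimension $\deg G'-g+1$. Since $\deg(G-Q)\geq2g$, reduction modulo $Q$ maps $\cL(G)$ onto $K$. Let $U\subset\cL(G)$ be a subspace that is mapped bijectively onto $K$, and let
\[
P_l\equiv\cL(2lG),\qquad N_l\equiv\cL(2lG-Q).
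\]
Since $\deg(48G)=144g<n$, evaluation at the other $n$ rational places embeds all these spaces in $\FF_q^n$. They satisfy
\begin{equation}
\dim\lambda=n\rho_\lambda+O(1),\qquad \lambda\subset\lambda'\ \text{for }\lambda\preceq\lambda',\qquad P_1\lambda\subset\lambda^+.
\label{eq:honest}
\end{equation}

We represent every element of $K$ by its preimage in $U$. Let $\beta_\nu$ be $0$ in the factor $K_\nu$, if that factor is present, and $1$ in all other factors. When $\theta_\nu>0$ and $p_\nu<1$, choose the $K_\nu$-components of the $\gamma_{\nu,l}$ by Lemma \ref{lem:equi}(c). This is possible by (\ref{eq:q}). All other components of the $\gamma_{\nu,l}$ are arbitrary.

{\em Encoders $\ra$ and $\rb$.}
Each projects its labeled free coordinates onto the corresponding subspaces, along fixed complements, and keeps $s$ or $s'$. It defines new bound coordinates by the target relations. It sends the offset between the new list and the source. The number of possible offsets is the number of source sequences divided by the number of possible new lists. So the rates tend to $R_\ra$ and $R_\rb$, and decoders $\ra$ and $\rb$ have distortion zero. From now on, coordinates refer to the new lists.

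{\em Encoder $\rc$.}
If the system is solvable over $K$ for the inputs $u,v$, a fixed rule selects a solution $\bxi$, represented in $U$. The encoder sends $t\bmod U$ and all $t_\xi+\xi t$ and $t_f+f(\bxi)t$. Its rate tends to $R_\rc$. Decoder $\rc$ knows $u$ and $v$, hence $\bxi$, and it obtains all values (\ref{eq:claims}) from the three codewords. If the system is not solvable, we count an error.

{\em Tests.}
In (T1)--(T3) and (T6), the tested vector lies in a known coset of a subspace of the right dimension, by (\ref{eq:honest}). The encoder of the test sends its position in the coset. The same works for (T7), because
\[
\xi U\subset\cL(2G)=P_1,\qquad f(\bxi)U\subset\cL(3G-Q)\subset N_2.
\]
In (T4), the side information lies in $P_{24}$. Its reduction modulo $Q$ is that of $u$ or $u^{16}$, and either one determines $u$. In (T5), the reduction of $y''_\omega$ gives all components of $y_\omega$ except the one in $K_\nu$. Sending the missing components takes at most $\sum_\nu(\sigma_{\nu,i}/\rho)\theta_\nu\rho n\leq nR_i$ bits.

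Thus all distortions are zero whenever the system is solvable over $K$. The reduction of $u+v$ is uniform on $K$. By (\ref{eq:solvable}) and Lemma \ref{lem:equi}(c), the probability of solvability tends to $\prod_{\nu:\theta_\nu>0}p_\nu$.
\hfill\IEEEQED

\appendix

\subsection{Quoted Results}

\begin{fact}
\label{fact:pfr}
Let $\tau\geq1$. Consider at least $2^{2d-\tau}$ pairs $(z,z')$ in a finite $\FF_2$-space, on which each of $z$, $z'$, $z+z'$ takes at most $2^{d+\tau}$ values. Then some coset of a subspace of dimension at most $d+\tau$ contains $2^{d-O(\tau)}$ of the values of $z$. The implied constant is absolute.
\end{fact}

This combines standard results. The Balog--Szemer\'edi--Gowers theorem \cite[Theorem 2.29]{TV06} gives sets $S,S'$ of values of $z,z'$, each of size at least $2^{d-O(\tau)}$, with $|S+S'|\leq2^{d+O(\tau)}$. Ruzsa's triangle inequality gives $|S+S|\leq|S+S'|^2/|S'|$. By \cite[Theorem 1.2]{GGMT}, a set with $|S+S|\leq C|S|$ is covered by $2C^{12}$ cosets of a subspace of size at most $|S|$.

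\begin{fact}[{\cite[Theorem 1.2]{L24}; see also \cite{AKZ21,CM22}}]
\label{fact:slice}
Suppose that a bilinear map $V_1\times V_2\to V_3$ of finite $\FF_2$-spaces vanishes on a fraction at least $2^{-\tau}$ of all pairs. Then its slice rank is at most $5\tau+4\log(\tau+1)+29$. That is, it maps some $V'_1\times V'_2$ into some $V'_3$, where $\operatorname{codim}V'_1+\operatorname{codim}V'_2+\dim V'_3$ is at most this number.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2 and Lemma 2.1]{EHK04}}]
\label{fact:curves}
Let $q$ be a power of $4$. The largest number of rational places on a curve of genus $g$ over $\FF_q$ is at least $[(\sqrt q-1)/3-o(1)]g$ as $g\to\infty$. Every curve of genus $g$ over $\FF_q$ has more than $[q^d-(6g+3)q^{d/2}]/d$ places of degree $d$.
\end{fact}

\begin{fact}[{Weil; see \cite[Chapter II]{S76}}]
\label{fact:weil}
Let $K$ be a finite field of characteristic $2$, let $\chi$ be a character of $K^*$, and let $f\in K[c]$ have odd degree. Then $|\sum_{c\neq0}\chi(c)(-1)^{\Tr f(c)}|\leq(\deg f)\sqrt{|K|}$.
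\end{fact}

\subsection{Entropy and Subspaces}
\label{sec:flat}

A random vector $x$ is {\em flat} on a subspace $\Lambda$ given $\Theta$ if $H(x\bmod\Lambda|\Theta)=O(\tau)$ and $H(x|\Theta)\geq\dim\Lambda-O(\tau)$. We omit $\Theta$ when it is constant.

\begin{lem}
\label{lem:flat}
\begin{itemize}
\item[(a)] If $x$ is flat on $\Lambda$ given $\Theta$, and $\Gamma$ is a linear map determined by $\Theta$, then $H(\Gamma x|\Theta)=\EE\dim\Gamma\Lambda+O(\tau)$.
\item[(b)] Suppose that $z\bmod\Lambda$ is constant, $H(z|x,\Theta)\geq\dim\Lambda-O(\tau)$, and $H(x+z|\Theta)\leq\dim\Lambda+O(\tau)$. Then $H(x\bmod\Lambda|\Theta)=O(\tau)$.
\item[(c)] Let $\Lambda_1,\Lambda_2,\Lambda_3\subset\FF_q^n$ be subspaces. If $(w,z)$ is flat on $\Lambda_1\times\Lambda_2$ and $H(wz\bmod\Lambda_3)=O(\tau)$, then $\Lambda'_1\Lambda'_2\subset\Lambda'_3$ for some $\Lambda'_l\approx\Lambda_l$.
\end{itemize}
\end{lem}
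\begin{IEEEproof}
(a) Given $\Theta$ and $x\bmod\Lambda$, the vector $\Gamma x$ lies in a coset of $\Gamma\Lambda$. This gives the upper bound. Given $\Gamma x$ as well, $x$ lies in a coset of $\Lambda\cap\ker\Gamma$. So
\[
H(x|\Theta)\leq O(\tau)+H(\Gamma x|\Theta)+\dim\Lambda-\EE\dim\Gamma\Lambda,
\]
which gives the lower bound.

(b) The coset of $x$ is a function of $x$ and also of $x+z$. Hence
\[
H(x\bmod\Lambda|\Theta)\leq I(x;x+z|\Theta)=H(x+z|\Theta)-H(z|x,\Theta)=O(\tau).
\]

(c) The triple $(w\bmod\Lambda_1,z\bmod\Lambda_2,wz\bmod\Lambda_3)$ has entropy $O(\tau)$. So one of its values is taken by at least $2^{-O(\tau)}|\Lambda_1||\Lambda_2|$ pairs. For each $w$, translate the corresponding set of $z$ by one of its members. This gives equally many pairs with $w$ in one coset of $\Lambda_1$, $z\in\Lambda_2$, and $wz\in\Lambda_3$. Now translate the set of $w$ for each $z$ in the same way. We get equally many pairs in $\Lambda_1\times\Lambda_2$ with $wz\in\Lambda_3$. Apply Fact \ref{fact:slice} to multiplication modulo $\Lambda_3$.
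\end{IEEEproof}

\subsection{Two Lemmas on Commutative Algebras}

The first lemma is proved by a variant of Dyson's transform; compare the linear version in \cite{HLX02}.

\begin{lem}
\label{lem:dyson}
Let $V$ and $B_l\subset C_l$ $(1\leq l\leq k)$ be subspaces of a finite commutative $\FF_2$-algebra, with $VB_l\subset C_{l+1}$ for $l<k$. Then there are subspaces $V'\subset V$ and $B_l\subset B'_l\subset C_l$ such that $V'B'_l\subset B'_{l+1}$ for $l<k$ and $\dim V/V'\leq\sum_l\dim C_l/B_l$.
\end{lem}
\begin{IEEEproof}
Consider the choices of $V'\subset V$ and $B_l\subset B'_l\subset C_l$ for which $V'B'_l\subset C_{l+1}$ for $l<k$ and $\dim V/V'\leq\sum_l\dim B'_l/B_l$. The given spaces are one such choice. Take a choice that maximizes $\sum_l\dim B'_l$.

Suppose that $V'z\not\subset B'_l$ for some $z\in B'_{l-1}$. Put
\[
V''\equiv\{v\in V':vz\in B'_l\},\qquad B''_l\equiv B'_l+V'z\subset C_l.
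\]
Then $\dim V'/V''=\dim B''_l/B'_l>0$. If $l<k$, commutativity gives
\[
V''B''_l\subset V'B'_l+V'(V''z)\subset V'B'_l\subset C_{l+1}.
\]
So replacing $(V',B'_l)$ by $(V'',B''_l)$ contradicts maximality.
\end{IEEEproof}

The second lemma uses the maximal rank argument of Flanders \cite{F62}.

\begin{lem}
\label{lem:nil}
Let $\fn$ be a finite commutative nilpotent $\FF_2$-algebra, and let $Z\equiv\{z\in\fn:z^4=0\}$. Then $\dim\fn\leq3\dim Z$.
\end{lem}
\begin{IEEEproof}
The set $Z$ is a subspace. Since $(\sum_lc_lx_l)^4=\sum_lc_l^4x_l^4$, its dimension does not change when scalars are extended to the algebraic closure of $\FF_2$. We work over that field.

Choose $v\in\fn$ with $\dim v\fn$ maximal, and let $Z_0\equiv\{z:vz=0\}$. For $z\in Z_0$ and $w\in\fn$ we have $wz\in v\fn$. Otherwise, multiplication by $v+cw$ would have larger rank for all but finitely many scalars $c$. Taking $w=z$ gives $z^2\in v\fn$, so $z^3=0$. Thus $Z_0\subset Z$.

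Multiplication by $v$ is nilpotent, so $\fn$ has a basis made of $\dim Z_0$ chains $x,vx,\ldots,v^{k-1}x$ with $v^kx=0$. In such a chain, $(v^lx)^2=0$ whenever $2l\geq k$. This covers at least $(k-1)/2$ of its members. Hence $\dim Z\geq[\dim\fn-\dim Z_0]/2$, and the lemma follows.
\end{IEEEproof}

\subsection{Extraction of Finite Fields}

\begin{lem}
\label{lem:fields}
Let $\tau\geq1$, and let $U,P_l,N_l$ $(1\leq l\leq24)$ be subspaces of $\FF_q^n$ that satisfy (\ref{eq:order})--(\ref{eq:prod}). Assume that $\dim U$ and all $\dim P_l-\dim N_l$ equal $m+O(\tau)$. Then there are a subspace $V\approx P_1$ containing $1$, subspaces $N'_l\approx N_l$ with $VN'_l\subset N'_{l+1}$, finite fields $K_\alpha$ of total degree $m+O(\tau)$ over $\FF_2$, and linear maps $\phi_\alpha:V^4\to K_\alpha$ such that
\begin{gather*}
\phi_\alpha(1)=1,\qquad \phi_\alpha(v_1v_2v_3v_4)=\prod_{l=1}^4\phi_\alpha(v_l)\ \text{for } v_l\in V,\qquad \phi_\alpha(V^4\cap N'_4)=0.
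\end{gather*}
Moreover, $\phi\equiv\{\phi_\alpha\}$ satisfies $V\cap\ker\phi\lesssim N_1$ and $\dim\phi(U\cap V)=m+O(\tau)$.
\end{lem}
\begin{IEEEproof}
{\em An exact graded algebra.}
Taking intersections and sums in (\ref{eq:prod}), we find $V_0\approx P_1$ and, for every label $\lambda\neq U$, spaces $B_\lambda\subset\lambda\subset C_\lambda$ with $\dim C_\lambda/B_\lambda=O(\tau)$ and $V_0B_\lambda\subset C_{\lambda^+}$. Apply Lemma \ref{lem:dyson} to the chain of the $P_l$ and then to the chain of the $N_l$. We obtain $V_1\approx P_1$, $\tilde P_l\approx P_l$, and $\tilde N_l\approx N_l$ with
\[
V_1\tilde P_l\subset\tilde P_{l+1},\qquad V_1\tilde N_l\subset\tilde N_{l+1}.
\]
Put $V\equiv(V_1\cap\tilde P_1)+\FF_2\cdot1$ and $N'_l\equiv\tilde N_1+\cdots+\tilde N_l$. Then $VN'_l\subset N'_{l+1}$. By (\ref{eq:order}), $N'_l\approx N_l$ and $V^l\lesssim P_l$.

Let $A_0\equiv\FF_2$, $A_l\equiv V^l/(V^l\cap N'_l)$ for $1\leq l\leq24$, and $A_l\equiv0$ for $l>24$. The direct sum of the $A_l$ is a commutative graded algebra generated by $A_1$. Since $N_l\lesssim P_l$, we have $\dim A_l\leq m+O(\tau)$. Let $e\in A_1$ be the class of $1$. By (\ref{eq:inj}) and $U\lesssim V$,
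\begin{equation}
a\mapsto e^{23}a\ \text{ and }\ a\mapsto e^8a^{16}\ \text{ are linear maps } A_1\to A_{24}\ \text{of rank at least } m-O(\tau).
\label{eq:tworanks}
\end{equation}
The first map factors through multiplication by $e^5$ from $A_l$ to $A_{l+5}$, for $1\leq l\leq19$. So the kernel $Z_l$ and the cokernel of that multiplication have dimension $O(\tau)$.

{\em Operators that lower the degree.}
Apply Lemma \ref{lem:dyson} with the multiplier space $A_1$ to the chains
\[
(A_5,e^5A_1,e^5A_2)\subset(A_5,A_6,e^5A_2)
\quad\text{and}\quad
(Z_l,0,0)\subset(Z_l,Z_{l+1},0),\quad 2\leq l\leq9.
\]
Intersecting the results gives $J\subset A_1$ of codimension $O(\tau)$ with $J^2A_5\subset e^5A_2$ and $J^2Z_l=0$ for $2\leq l\leq9$. Since the algebra is generated by $A_1$, also $J^2A_l\subset e^5A_{l-3}$ for $l\geq5$.

For $a\in J$ and $5\leq l\leq12$, define $T_a:A_l\to A_{l-1}$ by
\[
T_ax\equiv a^2y,\quad\text{where } y\in A_{l-3}\ \text{and}\ e^5y=a^2x.
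\]
This map is well defined and linear. It commutes with multiplication by elements of $A_1$ whenever both sides are defined, and $e^5T_ax=a^4x$.

For $a,b\in J$ we have $T_aT_b=T_bT_a$ on $A_8$. Indeed, given $x\in A_8$, solve $e^5y=b^2x$ and then $e^5y'=a^2y$. Then $T_aT_bx=a^2b^2y'$, where $y'\in A_2$ and $e^{10}y'=a^2b^2x$. In the same way $T_bT_ax=a^2b^2y''$ with $e^{10}y''=a^2b^2x$. Now $e^5(y'+y'')\in Z_7$, so $a^2(y'+y'')\in Z_4$, so $a^2b^2(y'+y'')=0$.

{\em An almost reduced ring.}
It follows that the operators $vT_a$ on $A_8$, with $v\in A_1$ and $a\in J$, generate a commutative unital algebra. Let $K$ be its quotient by the annihilator of $e^8$. The map $S\mapsto S(e^8)$ embeds $K$ in $A_8$, so $\dim K\leq m+O(\tau)$.

Put $S_a\equiv eT_a$, so that $e^4S_ax=a^4x$ on $A_8$. The linear map $\iota:K\to A_{24}$ given by $\iota(S)\equiv e^{16}S(e^8)$ satisfies
\begin{equation}
\iota(S_a^4)=e^8a^{16}\quad\text{for } a\in J.
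\label{eq:iota}
\end{equation}
By (\ref{eq:tworanks}), the fourth power map on $K$ has rank at least $m-O(\tau)$. So its kernel has dimension $O(\tau)$. By Lemma \ref{lem:nil}, the nilradical $\fn$ of $K$ has dimension $O(\tau)$. Write $K/\fn$ as a product of fields $K_\alpha$, with projections $\chi_\alpha$.

{\em The maps $\phi_\alpha$.}
Discard each $\alpha$ with $\chi_\alpha(S_b)=0$ for all $b\in J$. For each remaining $\alpha$, choose $b\in J$ with $\chi_\alpha(S_b)\neq0$ and put
\[
\phi_\alpha(f)\equiv\frac{\chi_\alpha(fT_b^4)}{\chi_\alpha(S_b)^4}\quad\text{for } f\in A_4.
\]
This makes sense because $v_1v_2v_3v_4T_b^4=\prod_l(v_lT_b)$ on $A_8$. Compose it with the quotient map $V^4\to A_4$. An element $v\in V$ has class $e^3v$ in $A_4$, so $\phi_\alpha(v)=\chi_\alpha(vT_b)/\chi_\alpha(S_b)$. The three displayed properties follow, and $\phi$ on $V$ factors through $A_1$.

For $a\in J$ and $x\in A_8$ we have
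\[
S_b^4S_ax=T_b^4(e^4S_ax)=T_b^4(a^4x)=a^4T_b^4x.
\]
Hence $\chi_\alpha(S_a)=\phi_\alpha(a)^4$. So if $a\in J$ and $\phi(a)=0$, then every projection, discarded or not, vanishes on $S_a$. Thus $S_a\in\fn$, and $e^8a^{16}\in\iota(\fn)$ by (\ref{eq:iota}).

The map $a\mapsto e^8a^{16}$ has a kernel of dimension $O(\tau)$, and $\dim\fn=O(\tau)$. So the kernel of $\phi$ on $A_1$ has dimension $O(\tau)$. This gives $V\cap\ker\phi\lesssim N_1$. Since $N_1\lesssim N_{24}$, (\ref{eq:inj}) gives $\dim\phi(U\cap V)=m+O(\tau)$. The total degree of the remaining fields lies between this dimension and $\dim K$.
\end{IEEEproof}

\subsection{Equidistribution}

\begin{lem}
\label{lem:equi}
Fix $p=a/(b2^L)<1$ with $b$ odd. Let $|K|=2^k$, and let $\E\subset K$ be defined by (\ref{eq:pred}) with arbitrary constants. Let $x,y\in K$ be independent, with entropies at least $(1-\eta)k$.
\begin{itemize}
\item[(a)] $\Pr(x+y\in\E)\leq p+O(\eta+1/k)$.
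\item[(b)] If $k$ is bounded and $\eta\to0$, then $\Pr(x+y\in\E)\leq1-2^{-k}+o(1)$.
\item[(c)] If $b\mid2^k-1$ and $k\to\infty$, the constants can be chosen so that $|\E|/|K|\to p$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
For (b), note that $0\notin\E$ and that $x+y$ tends to the uniform distribution.

The polynomial $\Phi_b$ has a root in $K$ if and only if $b\mid2^k-1$. Otherwise $\E$ is empty, so we assume this divisibility. For $c\neq0$, define
\[
\cl(c)\equiv\bigl(c\,(K^*)^b,\ \Tr c^3,\ldots,\Tr c^{2L+1}\bigr)\in K^*/(K^*)^b\times\FF_2^L.
\]
The target group has order $b2^L$. An element has the form $\pi^2+\pi$ if and only if its trace is zero. So $\E$ consists of the $c\neq0$ with $\cl(c)=\cl(\gamma_l)$ for some $\gamma_l\neq0$. It is a union of at most $a$ fibers of $\cl$.

For a non-trivial character $\psi$ of the target group, put $\Psi(c)\equiv\psi(\cl(c))$ and $\Psi(0)\equiv0$. Every Fourier coefficient $\sum_c\Psi(c)(-1)^{\Tr(c'c)}$ is either a sum as in Fact \ref{fact:weil} or a complete sum of a non-trivial character of $K^*$. Its modulus is therefore at most $(2L+1)2^{k/2}$.

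Taking $c'=0$ shows that every fiber of $\cl$ has density $1/(b2^L)+O(2^{-k/2})$. Choosing the $\gamma_l$ in distinct fibers proves (c).

For (a), call a value of $x$ heavy if its probability exceeds $2^{-3k/4}$. There are at most $2^{3k/4}$ heavy values, so $H(x)\leq1+k-(k/4)\Pr(x\text{ is heavy})$. Thus $x$ is heavy with probability at most $4\eta+4/k$, and the same holds for $y$.

Let $\mu_1$ and $\mu_2$ be the two distributions with the heavy values deleted. Then $\|\mu_l\|_2^2\leq2^{-3k/4}$. The operator norm of the matrix $[\Psi(x+y)]_{x,y}$ is the largest modulus of a Fourier coefficient of $\Psi$. Hence
\[
\Bigl|\sum_{x,y}\mu_1(x)\mu_2(y)\Psi(x+y)\Bigr|\leq(2L+1)2^{-k/4}.
\]
Expand the indicator of a fiber in characters. Under $\mu_1\times\mu_2$, the event that $x+y$ lies in a given fiber has measure at most $1/(b2^L)+(2L+1)2^{-k/4}$. Summing over at most $a$ fibers and adding the heavy values proves (a).
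\end{IEEEproof}

\end{document}
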